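# Entanglement of every eigenstate of chaotic subsystems coupled by Gaussian phases, beyond the perturbative regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the coupling between chaotic subsystems grows, product eigenstates turn into almost maximally entangled ones. We study this passage for a fixed number of Haar-random subsystems of dimension $N\to\infty$, coupled by independent Gaussian phases. We assume that the scaling parameter $\Gamma$ of the spectral transition is at least $N^\delta$ for some $\delta>0$. We prove that, with high probability, every eigenstate has asymptotically the Schmidt moments of a Gaussian vector with a Breit–Wigner envelope. Let $N_A$ be the dimension of the smaller side of a cut. The entanglement entropy is $\ln\Gamma^2+\gamma_{\rm E}-1+o(1)$ for $\Gamma^2\ll N_A$, and it reaches Page's value for $\Gamma^2\gg N_A$. In between lies a second transition, whose limiting Schmidt law we determine. Throughout this range the purity is given by the damped spectral form factors of the two sides.

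---

Eigenstates of chaotic quantum systems are expected to resemble Gaussian random waves [1]. For coupled subsystems this suggests independent components in the unperturbed basis, under an envelope fixed by the golden rule [2]. This ansatz underlies many predictions for eigenstate entanglement [3], and for a flat envelope it gives Page's entropy [4]. Gaussian components and eigenstate thermalization have been proved for Wigner matrices and their deformations [5–8]. Those models contain as many independent variables as matrix elements, and the results concern finitely many components or quadratic forms. Entanglement instead depends on cancellations among all components of a single eigenvector.

A minimal setting for this question is the random matrix transition ensemble (RMTE) of Srivastava et al. [9], whose interaction is diagonal. Fritzsch and Kieler [10] extended it to several subsystems and described the transition of its spectral form factor (SFF) by one parameter $\Gamma$. Eigenstate entanglement in the bipartite RMTE has been treated by perturbation theory, and heuristic interpolations cover larger coupling [11]. Herrmann et al. [12] asked for an analytical description of how the Schmidt eigenvalues reach the Marchenko–Pastur law.

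We answer this question for Gaussian phases and $\Gamma\ge N^\delta$, for any fixed number of subsystems and for all eigenstates simultaneously. The proof switches on the interaction along a characteristic flow, a device used for local laws in Refs. [13]. The new ingredient is a Lyapunov function that carries the concentration of polynomials of any fixed degree along this flow. It shows that every vector in a narrow spectral subspace is typical, as is known for Haar-random subspaces [14].

***Extended random matrix transition ensemble.***— Fix $L\ge2$ and let $M=N^L$. The Floquet operator is

$$\mathcal U=e^{i\epsilon\xi}F,\qquad F=U_1\otimes\cdots\otimes U_L. \tag{1}$$

The $U_i$ are independent CUE($N$) matrices. The matrix $\xi$ is diagonal in the product basis $(e_x)$, with independent standard normal entries. Put $\chi=e^{-\epsilon^2/2}$. Throughout we assume, for a fixed $\delta\in(0,1)$, that

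$$\Gamma:=\epsilon N^{L/2}\ge N^\delta. \tag{2}$$

There is no upper bound on $\epsilon$.

Let $A$ consist of the first $\ell$ subsystems, $1\le\ell\le L/2$, and $B$ of the others. Their dimensions are $N_A\le N_B$, and $F=F_A\otimes F_B$. We identify vectors with $N_A\times N_B$ matrices. For a normalized eigenvector, $\mathcal U\psi_j=e^{i\phi_j}\psi_j$, the reduced state is $\rho_j=\psi_j\psi_j^*$. Its eigenvalues are $\lambda_{ji}$ and its entropy is $S_j=-\operatorname{tr}\rho_j\ln\rho_j$. We also set

$$h_0=1-\chi^2,\qquad n_0=Mh_0\asymp\min(\Gamma^2,M),\qquad R=\min(n_0,N_A).$$

An event has *very high probability* if its complement has probability $O(N^{-C})$ for every $C$. We write $X\prec Y$ if $|X|\le N^\eta Y$ with very high probability for every $\eta>0$, uniformly in $\epsilon$ and in all indices. The variables below have all $L^p$ norms bounded by a fixed power of $N$. For deterministic $Y\ge N^{-C}$, the relation $X\prec Y$ is therefore equivalent to $\|X\|_p=O(N^\eta Y)$ for all $p$ and $\eta$.

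***Random waves.***— For $|z|<1$ define the Poisson kernel and the Breit–Wigner state by

$$\mathcal P_z(U)=(1-|z|^2)\,|1-zU|^{-2},\qquad \sigma_z=M^{-1}\mathcal P_z(F). \tag{3}$$

Write $\sigma(\phi)$ for $\sigma_z$ with $z=\chi e^{-i\phi}$. It is spread over about $n_0$ unperturbed levels. Given $F$, let $g$ be a centered complex Gaussian vector with covariance $\sigma(\phi)$, and put $\mu_q(\phi)=\mathbb E_g\operatorname{tr}(gg^*)^q$. These moments turn out to be of order $R^{1-q}$. The first main result says that every eigenstate shares them.

**Theorem 1.** *Assume (1) and (2). For every fixed integer $q\ge2$,*

$$\max_j\big|\operatorname{tr}\rho_j^q-\mu_q(\phi_j)\big|\prec R^{1-q}\,n_0^{-1/(4q)}. \tag{4}$$

*For every operator $O$ with $\|O\|\le1$ that depends at most on $F$,*

$$\max_j\big|\langle\psi_j,O\psi_j\rangle-\operatorname{tr}O\sigma(\phi_j)\big|\prec n_0^{-1/4}. \tag{5}$$

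***Entanglement transition.***— The second main result evaluates these moments. Let $K_N(t)=\min(t,N)$ be the SFF of one subsystem.

**Theorem 2.** *Assume (1) and (2). The following limits hold in probability as $N\to\infty$, uniformly over all eigenstates $j$.*

*(i) The purity is*

$$\operatorname{tr}\rho_j^2=(1+o(1))\left[\frac1{N_A}+\frac1{N_B}+\frac2M\sum_{t\ge1}\chi^{2t}\left(\frac{K_N(t)^\ell}{N_A}+\frac{K_N(t)^{L-\ell}}{N_B}\right)\right]. \tag{6}$$

*(ii) If $\Gamma^2/N_A\to0$, then for each integer $q\ge2$, and with Euler's constant $\gamma_{\rm E}$,*

$$\Gamma^{2q-2}\operatorname{tr}\rho_j^q\to q!\binom{2q-2}{q-1},\qquad S_j=\ln\Gamma^2+\gamma_{\rm E}-1+o(1). \tag{7}$$

*(iii) If $\Gamma^2/N_A\to\kappa\in(0,\infty]$, the empirical law of the numbers $N_A\lambda_{ji}$ converges, weakly and in moments, to a deterministic law $\nu_\kappa$. Moreover,*

$$S_j=\ln N_A-\int x\ln x\,d\nu_\kappa(x)+o(1). \tag{8}$$

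*For an unbalanced cut, $\ell<L/2$, we have $\nu_\infty=\delta_1$ and*

$$\int e^{-sx}\,d\nu_\kappa(x)=\exp\left(-\frac{s}{\sqrt{1+4s/\kappa}}\right),\qquad s\ge0. \tag{9}$$

*For a balanced cut, $\nu_\infty$ is the Marchenko–Pastur law on $[0,4]$, so that $S_j=\ln N_A-\frac12+o(1)$. For finite $\kappa$, the law $\nu_\kappa$ is determined by the moments $\mathbb E[(ZZ^*)^q]_{00}$, written out in Eq. (24), of the infinite matrix*

$$Z_{xy}=\sqrt{\mathcal L_\kappa(x+y)}\;g_{xy},\qquad \mathcal L_\kappa(x)=\frac{\kappa}{4\pi^2x^2+\kappa^2/4}.$$

*Here the $g_{xy}$ are independent standard complex Gaussians. The indices $x$ and $y$ run over two independent point processes of unit density, the first conditioned to contain $0$. These are sine processes if $L=2$ and Poisson processes if $L\ge4$.*

Thus $\Gamma$ alone governs entanglement while $\Gamma^2\ll N_A$, independently of $L$ and of the cut. Saturation requires the second parameter $\kappa$. For $L=2$ this is the ratio of the subsystem Heisenberg time $N$ to the decay time $\epsilon^{-2}$, and Eq. (6) becomes

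$$N\operatorname{tr}\rho_j^2\to2+\frac{4(1-e^{-\kappa})}{\kappa^2}. \tag{10}$$

The purity therefore approaches its random-state value algebraically, whereas the interpolations of Refs. [11] saturate exponentially in $\Gamma$. The terms $\chi^{2t}K_N(t)^\ell$ in Eq. (6) are the subsystem analogues of the non-interacting term in the SFF of Ref. [10].

The remaining sections contain the proofs.

***The uncoupled system.***— Integrals and norms of functions on the unit circle refer to the uniform probability measure.

**Lemma 3.** *Let $F'$ be a tensor product of $m\ge1$ independent CUE($N$) matrices, and let $M'=N^m$. For bounded $f$ and even $p$,*

$$\Big\|f(F')_{xy}-\delta_{xy}\!\int\! f\Big\|_p\le C_{p,m}\left(M'^{-1/2}\|f\|_2+M'^{-1+1/p}\|f\|_p\right). \tag{11}$$

*In particular, the difference is $\prec M'^{-1/2}\|f\|_2+M'^{-1}\|f\|_\infty$.*

*Proof.* We may assume $\int f=0$. First let $m=1$, with $f$ real, and let $f_a$ be the values of $f$ at the eigenvalues. The eigenvalues form a determinantal process whose kernel is a projection $\Pi$ with constant diagonal $N$. The $r$th cumulant of $\sum_af_a$ is a linear combination of traces $\operatorname{tr}\prod_i(\Pi f^{k_i}\Pi)$ with $\sum k_i=r$ [15].

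Since $\operatorname{tr}|\Pi f\Pi|^s\le N\|f\|_s^s$ for $s\ge1$, Hölder's inequality bounds this cumulant by $C_rN\|f\|_r^r$. Applying this to $f$ and to $f^2$ gives

$$\Big\|\sum_af_a\Big\|_p+\Big\|\Big(\sum_af_a^2\Big)^{1/2}\Big\|_p\le C_p\left(N^{1/2}\|f\|_2+N^{1/p}\|f\|_p\right).$$

Given the eigenvalues, $f(U)_{xx}$ is a quadratic form in a uniform unit vector. It differs from $N^{-1}\sum f_a$ by at most $C_pN^{-1}(\sum f_a^2)^{1/2}$ in $L^p$. Polarization covers $x\ne y$. This proves the case $m=1$.

For the induction put $f_1(\zeta)=f(\zeta U_1)_{x_1y_1}$. Then $\int f_1=0$ and $f(U_1\otimes F'')_{xy}=f_1(F'')_{x''y''}$. By Fubini, the $L^p$ norm of $\|f_1\|_p$ obeys the bound for $m=1$. Also,

$$\|f_1\|_2^2=\sum_{t\ne0}|\hat f(t)|^2\,|(U_1^t)_{x_1y_1}|^2.$$

The case $m=1$ gives $\|(U_1^t)_{x_1y_1}\|_p\le C_pN^{-1/2}$. Hence $\|f_1\|_2$ has $L^p$ norm at most $C_pN^{-1/2}\|f\|_2$. Now apply the induction hypothesis conditionally on $U_1$. ∎

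Fix $z$ and put $h=1-|z|^2$ and $n=Mh$. By Harnack's inequality, moving $z$ by $t\le h/10$ multiplies $\mathcal P_z$ by $1+O(t/h)$. This lets us pass from polynomially fine nets to all values of $\arg z$.

Let $w_{\mathbf a}\le4/n$ be the eigenvalues of $\sigma_z$, labeled by $\mathbf a=(a_1,\dots,a_L)$. Define

$$G=(F^{-1}-z)^{-1},\qquad u_y=F^{-1}Ge_y,\qquad v_y=G^*e_y.$$

Write $\circ$ for the entrywise product and $J$ for the matrix with all entries $1/M$. The letter $Q$ stands for any of

$$G\circ G,\qquad G\circ G^{\mathsf T},\qquad G\circ G^*,\qquad G\circ\bar G-J/h. \tag{12}$$

**Lemma 4.** *Suppose $n\ge N^\delta$.*

*(a) $G_{xy}\prec n^{-1/2}$ and $\operatorname{tr}\sigma_z-1\prec n^{-1/2}$.*

*(b) The sum of $w_{\mathbf a}$ with $k$ of the $L$ indices held fixed is $\prec N^{-k}+n^{-1}$.*

*(c) As $N_A\times N_B$ matrices, $h\|u_y\|_{\rm op}^2+h\|v_y\|_{\rm op}^2\prec h+N_A^{-1}+n^{-1}$.*

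*(d) $h\|Q\|\prec N^{-c}$ for some $c=c(L,\delta)>0$.*

*Proof.* For (a), apply Lemma 3 to $\zeta/(1-z\zeta)$ and to $\mathcal P_z$. Both have $L^2$ norm $O(h^{-1/2})$ and supremum $O(h^{-1})$. For a product $F'$ of some of the factors, the same lemma gives

$$\sup_\theta\mathcal P_z(e^{i\theta}F')_{xx}\prec1+(M'h)^{-1}. \tag{13}$$

Summing over $x$ proves (b).

For (c), write $u_y=\sum_{t\ge0}z^tF_A^te_{y_A}\otimes F_B^te_{y_B}$ and put $r=|z|^{1/2}$. For a unit vector $a$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_{t\in\mathbb Z}r^{2|t|}\,|\langle a,F_A^te_{y_A}\rangle|^2=\int|\langle a,\mathcal P_r(e^{i\theta}F_A)e_{y_A}\rangle|^2\frac{d\theta}{2\pi}\le\sup_\theta\mathcal P_r(e^{i\theta}F_A)_{y_Ay_A}.$$

The same holds for $B$. Cauchy–Schwarz in $t$ and Eq. (13) yield
$$\|u_y\|_{\rm op}^2\prec\big(1+(N_Ah)^{-1}\big)\big(1+(N_Bh)^{-1}\big).$$
The vector $v_y$ is treated identically.

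For (d), put $\mathcal Q=nQ$, so that $\mathcal Q_{xy}\prec1$. Then $\|hQ\|^4$ is at most the average of
$$\mathcal Q_{xy}\bar{\mathcal Q}_{x'y}\mathcal Q_{x'y'}\bar{\mathcal Q}_{xy'}$$
over all quadruples of sites. Quadruples in which two sites share a coordinate contribute $\prec1/N$.

Let $k=\lfloor N^{1/(4L+4)}\rfloor$. Divide the sites $(i,\dots,i)$, $i\le4k$, into $k$ quadruples, and call their terms $c_1,\dots,c_k$. The average over quadruples without shared coordinates is the mean of $k^{-1}\sum c_j$ over all permutations of the local bases. These permutations preserve the law. By Minkowski's inequality it suffices to bound $k^{-1}\sum c_j$.

The $c_j$ involve only the eigenvalues and the first $4k$ rows of each eigenvector matrix. Such a block of rows has the form $\Theta^{-1}N^{-1/2}\zeta$, where $\zeta$ is a standard complex Gaussian matrix and $\Theta=(\zeta\zeta^*/N)^{1/2}$. We have $\|\Theta-1\|\prec kN^{-1/2}$. By (a), omitting $\Theta^{-1}$ changes the relevant entries of $G$ by $\prec k^{L+1}N^{-1/2}n^{-1/2}$. It therefore changes each $c_j$ by $\prec N^{-1/4}$.

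After this replacement the $c_j$ are independent given the eigenvalues. Their average is within $\prec k^{-1/2}$ of $\operatorname{tr}(\mathcal K\mathcal K^*)^2$, where $\mathcal K$ is the integral operator on Gaussian space with kernel $\mathcal Q$. Its Hilbert–Schmidt norm is $\prec1$, so it remains to bound $\|\mathcal K\|$.

Apart from the constant $-1$ in the last case of Eq. (12), the kernel is

$$\sum_{\mathbf a,\mathbf b}k_{\mathbf{ab}}\,e_{\mathbf{ab}}(\zeta)\overline{e_{\mathbf{ab}}(\zeta')},\qquad |k_{\mathbf{ab}}|=\sqrt{w_{\mathbf a}w_{\mathbf b}}.$$

For $G\circ G$ and $G\circ G^*$ we have $e_{\mathbf{ab}}=\prod_i\zeta^i_{a_i}\zeta^i_{b_i}$. The Gram matrix of these functions has norm $2^L$, so $\|\mathcal K\|\le C/n$.

In the other two cases $e_{\mathbf{ab}}=\prod_i\zeta^i_{a_i}\bar\zeta^i_{b_i}$. Write $\zeta_a\bar\zeta_b=\delta_{ab}+(\zeta_a\bar\zeta_b-\delta_{ab})$. The brackets, together with the constant $1$, are orthonormal. This splits $\mathcal K$ into blocks $(I,I')$, according to the factors in which the bracket is chosen on the left and on the right.

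Each block is diagonal in $(a_i,b_i)_{i\in I\cap I'}$. For fixed values of these indices, its entries are partial sums of $k_{\mathbf{ab}}$ with $a_i=b_i$ outside $I\cap I'$. If $I\cup I'\neq\emptyset$, Cauchy–Schwarz and (b) show that each entry is $\prec N^{-1}+n^{-1}$ and that the moduli of the entries sum to $\prec1$. The squared norm of the block is then $\prec N^{-1}+n^{-1}$.

The remaining block is the number $hM^{-1}\operatorname{tr}G^2$ or $\operatorname{tr}\sigma_z-1$. Both are $\prec n^{-1/2}$ by Lemma 3. ∎

***Switching on the interaction.***— Fix a small $\eta>0$ and a phase $\theta$, and put

$$h_*=M^{20\eta-1},\qquad z=\chi\sqrt{1-h_*}\,e^{-i\theta}.$$

Write $\epsilon\xi=\mathcal B(\epsilon^2)$, where $\mathcal B$ is a diagonal matrix of independent Brownian motions. The matrix $D=ze^{t/2+i\mathcal B(t)}$ is a martingale. At $t=\epsilon^2$ it satisfies $DF=\sqrt{1-h_*}\,e^{-i\theta}\mathcal U$.

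We use the time $s=|z|^2(e^t-1)\in[0,s_*]$. Then $h=1-|z|^2e^t$ decreases at unit speed from $h_0+\chi^2h_*$ to $h_*$. Also $dD_y=\omega_y\,dW_y$, with $|\omega_y|=1$ and independent standard real Brownian motions $W_y$.

Let $n=Mh$ and $G=(F^{-1}-D)^{-1}$, and define $u_y,v_y,Q$ from $G$ as before. Itô's formula gives

$$dG=G\,dX\,G,\qquad dX_y=\omega_y\,dW_y+\omega_y^2G_{yy}\,ds, \tag{14}$$

where $dX$ is diagonal. Since $DF$ is a multiple of a unitary, $\|G\|\le2/h$. For the same reason $\sigma=hM^{-1}|1-DF|^{-2}$ obeys the Ward identities

$$\begin{gathered}M\sigma=F^{-1}G+G^*F-1=h\sum_yu_yu_y^*=h\sum_yv_yv_y^*,\\ h\sum_y|G_{xy}|^2=h\sum_y|G_{yx}|^2=1+2\operatorname{Re}D_xG_{xx}.\end{gathered} \tag{15}$$

At $s=0$ we have $\sigma=\sigma_z$.

Put $\Psi=M^\eta n^{-1/2}\le M^{-9\eta}$ and $\beta=M^{-3\eta}$. Let $\vartheta$ be the first time at which one of the bounds

$$\max_{x,y}|G_{xy}|<\Psi,\qquad h\|Q\|<\beta \tag{16}$$

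fails, and let $\vartheta=s_*$ if there is no such time.

**Proposition 5.** *If $\eta$ is small enough in terms of $L$ and $\delta$, then $\vartheta=s_*$ with very high probability.*

*Proof.* By Lemma 4 we may assume that $\max|G_{xy}|\le M^{\eta/8}n^{-1/2}$ and $h\|Q\|\le M^{-4\eta}$ at $s=0$. We work up to time $\vartheta$ and improve both bounds in Eq. (16).

We use two standard inequalities. The first is Schur's bound $\|(AB)\circ C\|\le r(A)\,c(B)\,\|C\|$, where $r$ and $c$ are the largest Euclidean row and column norms.

The second is the matrix martingale inequality, cf. Ref. [16]. For matrices $A_y$ of size at most $M$, suppose that
$$\int\max\Big(\Big\|\sum_yA_yA_y^*\Big\|,\Big\|\sum_yA_y^*A_y\Big\|\Big)ds\le V^2.$$
Then $\sup\|\sum_y\int A_y\,dW_y\|$ exceeds $x$ with probability at most $2Me^{-x^2/2V^2}$. This follows from Itô's formula for the trace exponential of the Hermitian dilation. We apply it with $x=V\ln M$, once for each dyadic range of $h$.

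*Step 1: the matrices $Q$.* Each $\tilde G\in\{G,G^{\mathsf T},G^*,\bar G\}$ solves Eq. (14) with $\tilde X=X$ or $\bar X$. Hence

$$d(G\circ\tilde G)=(G\,dX\,G)\circ\tilde G+G\circ(\tilde G\,d\tilde X\,\tilde G)+(G\circ\tilde G)\,\Omega\,(G\circ\tilde G)\,ds,$$

where $\Omega$ is a diagonal unitary, equal to $1$ when $\tilde X=\bar X$.

The first term has noise coefficients $A_y=\omega_y\operatorname{diag}(Ge_y)\,\tilde G\operatorname{diag}(G^{\mathsf T}e_y)$. They satisfy

$$\sum_yA_yA_y^*\le\Psi^2\,(GG^*)\circ(\tilde G\tilde G^*)\le C\Psi^2h^{-3},$$

and likewise for $\sum A_y^*A_y$. By Schur's bound, the drift of this term has norm at most $C\Psi h^{-2}$. The second term is analogous.

For $\tilde G\ne\bar G$, the third term has norm at most $\beta^2h^{-2}$. For $\tilde G=\bar G$, subtracting $d(J/h)$ leaves $Q^2+(JQ+QJ)/h$, and Eq. (15) gives $\|JQ\|,\|QJ\|\le2\Psi/h$. Integrating, we obtain

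$$h\|Q\|\le M^{-4\eta}+\beta^2+C\Psi\ln M\le\beta/2.$$

*Step 2: fourth powers.* Let $H_a=\sum_b|G_{ab}|^4$, which is at most $C\Psi^2/h$. The first-order part of $dH_a$ is

$$4\operatorname{Re}\sum_yG_{ay}(Gf)_y\,dX_y,\qquad f_b=|G_{ab}|^2\bar G_{ab}.$$

Since $\|Gf\|\le C\Psi^2h^{-3/2}$, it has variance rate at most $C\Psi^6h^{-3}$ and drift at most $C\Psi^3h^{-2}$. The second-order part is at most

$$6\sum_{y,b}|G_{ay}|^2|G_{yb}|^2|G_{ab}|^2\le\frac C{Mh^3}+\frac{6\beta H_a}h,$$

by $G\circ\bar G=J/h+Q$. Integration gives $H_a\le CM^{\eta/4}/(Mh^2)$. The same bound holds for columns.

*Step 3: the entries.* By Step 2, the variance rate of $G_{ab}$ is
$$\sum_y|G_{ay}|^2|G_{yb}|^2\le CM^{\eta/4}/(Mh^2).$$
Its initial value plus its martingale part is therefore at most $M^{\eta/4}n^{-1/2}$.

The vector $\mathbf d=(G_{aa})_a$ has drift $(G\circ G^{\mathsf T})\,\omega^2\mathbf d$. The matrix $G\circ G^{\mathsf T}$ has norm at most $\beta/h$ on $\ell^2$ and $C/h$ on $\ell^\infty$. By Riesz–Thorin interpolation, its norm on $\ell^r$ is at most $C\beta^{2/r}/h$.

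Take $r=4/\eta$. Since $\int ds/h\le\ln M$, Gronwall's inequality gives $\|\mathbf d\|_r\le2M^{\eta/2}n^{-1/2}$. The drift of any entry is at most $C\|\mathbf d\|_\infty/h$. Hence $|G_{ab}|\le CM^{\eta/2}n^{-1/2}\le\Psi/2$.

By continuity, $\vartheta=s_*$. ∎

***Transport of polynomials.***— Let $g$ be an auxiliary complex Gaussian vector whose covariance is the running matrix $\sigma$. In this section $\langle\cdot\rangle$ is its expectation, and $\|f\|^2=\langle|f|^2\rangle$ for a polynomial $f$ in $(g,\bar g)$. Then

$$\langle f\rangle=(e^\Delta f)(0),\qquad \Delta=\sum_{x,x'}\sigma_{xx'}\,\partial_{g_x}\partial_{\bar g_{x'}}.$$

Introduce the commuting directional derivatives

$$\nabla^1_y=M^{-1/2}\sum_x(u_y)_x\,\partial_{g_x},\qquad \nabla^2_y=M^{-1/2}\sum_x\overline{(v_y)_x}\,\partial_{\bar g_x},$$

and their complex conjugates $\nabla^3_y$ and $\nabla^4_y$. Put $(G^1,\dots,G^4)=(G,G^{\mathsf T},\bar G,G^*)$ and $(X^1,\dots,X^4)=(X,X,\bar X,\bar X)$. Equations (14) and (15) give the closed system

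$$\begin{gathered}d\nabla^\tau_b=\sum_yG^\tau_{yb}\nabla^\tau_y\,dX^\tau_y,\qquad d\Delta=\sum_y\left(\nabla^1_y\nabla^2_y\,dX_y+\nabla^3_y\nabla^4_y\,d\bar X_y\right),\\ \Delta=h\sum_y\nabla^1_y\nabla^3_y=h\sum_y\nabla^2_y\nabla^4_y.\end{gathered} \tag{17}$$

If $f$ is homogeneous of degree at most $m$, then

$$h\sum_y\|\nabla^\tau_yf\|^2\le m\|f\|^2,\qquad \|\Delta f\|\le m\|f\|. \tag{18}$$

Indeed, the Ornstein–Uhlenbeck number operator $\mathcal N$ has spectrum in $[0,m]$ on polynomials of degree at most $m$. The first sum is part of its Dirichlet form. For the second bound, homogeneity gives $2\Delta f=(\deg f-\mathcal N)f$.

Fix a homogeneous polynomial $P$ of degree $m$ whose coefficients depend at most on $F$. A *pattern* $\pi$ is a finite list of nonempty blocks, each of which is a list of symbols $\tau\in\{1,2,3,4\}$. Let $|\pi|$ be the number of blocks and $k(\pi)\le m$ the total number of symbols. Assigning a site $b_i$ to block $i$ defines

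$$f_{\mathbf b}=\prod_i\ \prod_{\tau\in\text{block }i}\nabla^\tau_{b_i}\,P.$$

Set

$$Y_\pi=\alpha_\pi^2\,M^{-|\pi|}\sum_{\mathbf b}\|f_{\mathbf b}\|^2,\qquad \alpha_\pi=M^{3\eta|\pi|}\,n^{k(\pi)/4}. \tag{19}$$

Let $Y$ be the sum of $Y_\pi$ over all patterns with no block of size one. The empty pattern is included, so $Y\ge\|P\|^2$.

**Proposition 6.** *For $N$ large in terms of $m$ and $\eta$, we have $\mathbb E[Y(\vartheta)\mid F]\le2Y(0)$.*

*Proof.* Suppose $\pi^-$ arises from $\pi$ by deleting a block of size one. Equation (18) gives
$$Y_\pi\le mM^{6\eta}n^{-1/2}Y_{\pi^-}\le Y_{\pi^-},$$
because $n\ge M^{20\eta}$. Hence $Y_\pi\le Y$ for every pattern.

Now let $\pi$ have no block of size one. The weight $\alpha_\pi$ does not increase with $s$, so its derivative may be discarded. Apply Itô's formula and Eq. (17) to $\|f_{\mathbf b}\|^2=(e^\Delta\bar f_{\mathbf b}f_{\mathbf b})(0)$. The drift is a sum of $O_m(1)$ terms of the form

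$$\sum_yc_{\mathbf b,y}\,\big\langle\,\overline{f'_{\mathbf b,y}}\;f''_{\mathbf b,y}\big\rangle.$$

Up to bounded factors, each term results from two of the following operations, performed at the same site $y$:

1. Move one derivative from its site $b_i$ to $y$, and multiply by $G^\tau_{yb_i}$ or its conjugate.
2. Create two derivatives at $y$, distributed over the two factors by the Leibniz rule.
3. Multiply by $G_{yy}$ or its conjugate.

The third operation comes from the drift of $X$ and occurs at most once.

Let $\pi'$ and $\pi''$ be the patterns of $f'$ and $f''$, and let $j$ be the number of creations. Then $|c_{\mathbf b,y}|\le C\Psi^{2-j}$ and $k(\pi')+k(\pi'')=2k(\pi)+2j$. By Cauchy–Schwarz in $(\mathbf b,y)$, the term contributes to the drift of $Y_\pi$ at most

$$CM\Psi^{2-j}n^{-j/2}M^{-3\eta e}\sqrt{Y_{\pi'}Y_{\pi''}}\le CM^{2\eta-3\eta e}\,\frac Yh,\qquad e=|\pi'|+|\pi''|-2|\pi|.$$

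At least one factor acquires a new block at $y$. Every old block has at least two elements. Therefore $e\ge1$, unless both derivatives of a two-element block are moved within one factor.

Consider this exceptional case, for a block $(\tau,\tau')$ at site $b_i$. The new factor is

$$\sum_y\Omega_y\,(G^\tau\circ G^{\tau'})_{yb_i}\,f_{\mathbf b:\,b_i\to y},\qquad|\Omega_y|=1.$$

Unless $\{\tau,\tau'\}$ is $\{1,3\}$ or $\{2,4\}$, the matrix here is one of the first three in Eq. (12), up to transposition and conjugation. The contribution is then at most $\beta Y_\pi/h$.

In the two remaining cases $\Omega=1$, and there is the additional part $J/h$. By Eq. (17) it produces $(hn)^{-1}\Delta f^-$, where $f^-$ is $f_{\mathbf b}$ with the block deleted. By Eq. (18), it contributes at most $CM^{3\eta}n^{-1/2}Y/h$.

Thus the drift of $Y$ is at most $C_mM^{-\eta}Y/h$ before time $\vartheta$. Given $F$, all processes are bounded, and $\int ds/h\le\ln M$. Gronwall's inequality completes the proof. ∎

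*Proof of Theorem 1.* Take $\eta$ so small that Proposition 5 applies and $M^{20\eta}\le n_0^{1/(8q)}$.

We first relate $Y(s_*)$ to eigenstates. Suppose $|\phi_j-\theta|\le h_*$. At time $s_*$, the vector $\psi_j$ is an eigenvector of $\sigma$ with eigenvalue $\lambda\ge M^{-20\eta}/4$. Write $g=\sqrt\lambda\,\zeta\psi_j+g'$, with a standard complex Gaussian $\zeta$ independent of $g'$.

As a polynomial in $(\zeta,\bar\zeta)$, $P(g)$ has leading part $\lambda^{m/2}P(\zeta\psi_j)$. All norms on polynomials of degree at most $m$ in these two variables are equivalent. Therefore

$$|P(\psi_j)|^2\le C_mM^{20\eta m}\,Y(s_*). \tag{20}$$

Next we estimate $Y(0)$. At $s=0$ we have $n\asymp n_0$. Let $\mu$ be the value of $\langle\operatorname{tr}(gg^*)^q\rangle$ at this time, and put

$$P_0(g)=R^{q-1}\left[\operatorname{tr}(gg^*)^q-\mu\,(\operatorname{tr}gg^*)^q\right].$$

In the eigenbases of $F_A$ and $F_B$, the matrix $g$ has independent entries with variances $w_{ab}\le4/n$. Their row and column sums are $\prec1/R$ by Lemma 4(b). The matrix martingale inequality gives $\|g\|_{\rm op}^2\prec1/R$, and hence $\mu\prec R^{1-q}$.

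The gradient of $\operatorname{tr}(gg^*)^q$ has length at most $2q\|g\|_{\rm op}^{2q-2}\|g\|_{\rm HS}$. The Gaussian Poincaré inequality in $L^p$ and Lemma 4(a) then give $\operatorname{tr}gg^*-1\prec n^{-1/2}$ and $P_0\prec n^{-1/2}$.

For derivatives of $P_0$ we use the rescaled Schatten norm

$$[A]=R^{(q-1)/2q}\|A\|_{2q}\le\left(R\|A\|_{\rm op}^2\right)^{(q-1)/2q}\|A\|_{\rm HS}^{1/q}.$$

We have $[g]\prec1$. Since $Rh\le N_Ah\le\sqrt n$, Lemma 4 and Eq. (15) give $[\sqrt h\,u_y]\prec n^{1/4-1/(4q)}$, and likewise for $v_y$. Each derivative replaces one factor $g$ by $n^{-1/2}\sqrt h\,u_y$ or $n^{-1/2}\sqrt h\,v_y$. By Hölder's inequality, any $k\ge1$ derivatives satisfy

$$n^{k/4}\,\nabla^{\tau_1}_{y_1}\cdots\nabla^{\tau_k}_{y_k}P_0\prec n^{-k/(4q)}. \tag{21}$$

For the second term of $P_0$, Hilbert–Schmidt norms give the better bound $n^{-k/4}$.

Now take $P=P_0^p$, of degree $m=2qp$. By the Leibniz rule, Eq. (21) and $|\pi|\le k(\pi)$,

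$$\mathbb EY(0)\le M\left(M^{3\eta}n_0^{-1/(4q)}\right)^{2p}.$$

Combine Propositions 5 and 6, Eq. (20) and Markov's inequality, and take a union bound over an $h_*$-net of phases $\theta$. Outside an event of probability $O(M^{2-2p\eta})$, every eigenstate satisfies

$$|P_0(\psi_j)|\le M^{(20q+4)\eta}\,n_0^{-1/(4q)},$$

with $\theta$ the net point nearest to $\phi_j$.

By Wick's theorem, $\mu$ is a polynomial in the $w_{ab}$ with positive coefficients. Harnack's inequality therefore gives $\mu=(1+O(h_*/h_0))\,\mu_q(\phi_j)$, and $h_*/h_0\le n_0^{-1/2}$. Since $p$ is arbitrarily large and $\eta$ arbitrarily small, Eq. (4) follows.

The same argument with $q=1$ and $P_0=\langle g,Og\rangle-\operatorname{tr}(O\sigma_z)\operatorname{tr}gg^*$ proves Eq. (5). ∎

***Moments of the random wave.***— We now prove Theorem 2. Let $\alpha_a$ and $\beta_b$ be the eigenphases of $F_A$ and $F_B$, with the eigenvalues of each $U_i$ labeled in random order. The variances are $w_{ab}=M^{-1}\mathcal P_\chi(e^{i(\alpha_a+\beta_b-\phi)})$.

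A *shape* $H$ is a closed walk $a_1b_1a_2\cdots b_qa_1$, up to relabeling, that crosses each edge $e$ equally often in both directions, say $m_e$ times. Wick's theorem gives

$$\mu_q=\sum_Hc_Ht_H,\qquad c_H=\prod_em_e!,\qquad t_H=\sum_{\text{injective labelings}}\ \prod_ew_e^{m_e}. \tag{22}$$

Let $H$ have $r$ vertices in $A$ and $r'$ in $B$. Put $k=q+1-r-r'\ge0$.

*Step 1: the size of each shape.* Call a labeling *generic* if no two vertices on the same side share a subsystem index. Any fixed number of distinct CUE eigenphases have a bounded joint density. Hence so do linearly independent integer combinations of them. Integrate along a spanning tree and bound the other $k$ factors by $4/n_0$. This gives

$$\mathbb Et_H^{\rm generic}\le C\,N_A^{1-r'}N_B^{1-r}\,n_0^{-k}. \tag{23}$$

For the other labelings, add vertices along the tree until the first shared index appears. The earlier multi-indices on that side have disjoint supports, and the new one differs from each of them. The phases are therefore still linearly independent, while the number of labelings is smaller by a factor $O(1/N)$. Each later vertex costs a row or column sum, which is $\prec1/R$. The expected non-generic contribution is thus $O(N^{-1+\eta}R^{1-q})$ for every $\eta>0$.

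*Step 2: concentration.* We claim that $\sup_\phi R^{q-1}|\mu_q(\phi)-\mathbb E\mu_q|\to0$ in probability.

First let $n_0\ge N^{3/4}$. We use a theorem of Pemantle and Peres [17]. For a determinantal process with Hermitian kernel and mean number of points $\bar n$, let $f$ change by at most one when a point is added or removed. Then

$$\mathbb P(|f-\mathbb Ef|>x)\le5\exp\left(-\frac{x^2}{16(x+2\bar n)}\right).$$

The $L$ spectra together form such a process on $L$ circles, with $\bar n=LN$.

Call a configuration good if its row and column sums are at most $N^\eta/R$, and its sums with one subsystem index fixed are at most $N^{\eta-3/4}$. By Lemma 4(b) this has very high probability. In a good configuration, the terms of $R^{q-1}\mu_q$ that involve a given eigenphase sum to at most $CN^{q\eta-3/4}$. To see this, root the spanning tree at an edge containing that eigenphase.

So $R^{q-1}\mu_q$ is Lipschitz on good configurations with this constant, and it has a Lipschitz extension to all configurations. Its fluctuations are therefore $\prec N^{-1/4}$. A net in $\phi$ proves the claim.

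Now let $n_0<N^{3/4}$, so that $R=n_0$. The shape with one edge has $t_H=\operatorname{tr}\sigma(\phi)^q$. By Lemma 3 its relative fluctuations are $\prec n_0^{-1/2}$. Every other shape contains a path of two edges, so

$$t_H\prec n_0^{2-q}(T_A+T_B),\qquad T_A=\sum_a\sum_{b\ne b'}w_{ab}w_{ab'},$$

with $T_B$ defined symmetrically.

Write $T_A=\sum_af(\alpha_a-\phi)$. The function $f\ge0$ depends only on $F_B$, and $\|f\|_\infty\prec n_0^{-2}$. Lemma 3 for $F_A$ gives $\sup_\phi T_A\prec N_A\int f+n_0^{-2}$. The bounded pair density gives $\mathbb E\,N_A\int f\le C/N$. By Markov's inequality, $N_A\int f\le N^{-7/8}$ with probability tending to one. The same argument applies to $T_B$. Hence $n_0^{q-1}\sup_\phi t_H\to0$ in probability, and $n_0^{q-1}\mathbb Et_H\to0$ by Step 1. This proves the claim.

Together with Theorem 1, we have shown that
$$\max_jR^{q-1}\big|\operatorname{tr}\rho_j^q-\mathbb E\mu_q\big|\to0$$
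in probability. It remains to compute $\mathbb E\mu_q$.

*Step 3: the purity.* Wick's theorem gives $\mu_2=\sum_a(\sum_bw_{ab})^2+\sum_b(\sum_aw_{ab})^2$. Moreover,

$$\sum_bw_{ab}=M^{-1}\sum_{t\in\mathbb Z}\chi^{|t|}e^{it(\alpha_a-\phi)}\operatorname{tr}F_B^t.$$

The phase $\alpha_a$ is uniform and independent of $F_B$. Parseval's identity shows that $\mathbb E\mu_2$ equals the bracket in Eq. (6). This is at least $\max(1/N_A,\,2\,\mathbb E\operatorname{tr}\sigma(\phi)^2)\ge1/R$, which proves (i).

*Step 4: the case $\kappa>0$.* By Eq. (23), the generic part of $N_A^{q-1}\mathbb Et_H$ is at most $C(N_A/N_B)^{r-1}(N_A/n_0)^k$.

On a side with one subsystem, the joint density of generic phases is the normalized CUE correlation function. It converges to the sine-process correlation function on the scale $1/N$. It tends to $1$ at larger separations, and hence in $L^2$. On a side with several subsystems, the density is a convolution of such functions and tends to $1$ uniformly.

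Let $\kappa<\infty$, and measure phases in units of $2\pi/N_B$. Then $N_Aw_{ab}$ converges to $\mathcal L_\kappa(x_a+y_b)$ and is dominated by a multiple of it. For a balanced cut, dominated convergence along a spanning tree gives

$$N_A^{q-1}\mathbb E\mu_q\to\sum_Hc_H\int\prod_{e=(a,b)}\mathcal L_\kappa(x_a+y_b)^{m_e}\,\varrho_r(x)\,\varrho_{r'}(y)\,dx_2\cdots dx_r\,dy_1\cdots dy_{r'}. \tag{24}$$

Here $x_1=0$, and $\varrho_r\le1$ are the correlation functions of the process named in Theorem 2. This is the Wick expansion of $\mathbb E[(ZZ^*)^q]_{00}$.

For an unbalanced cut only the shapes with $r=1$ survive, and $\varrho_{r'}=1$. They give the moments of $\sum_y\mathcal L_\kappa(y)|g_y|^2$ over a Poisson process. The Laplace transform of this sum is
$$\exp\left(-\int\frac{s\mathcal L_\kappa(y)}{1+s\mathcal L_\kappa(y)}\,dy\right),$$
which equals Eq. (9).

Each integral in Eq. (24) is at most $\max(1,4/\kappa)^q$. Each of the $q!$ Wick pairings leaves at most $q+1$ free vertices, so $\sum_Hc_H\le q!\,(q+1)^{q+1}$. Carleman's criterion on $[0,\infty)$ shows that the limiting moments determine the law.

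For $\kappa=\infty$ only $k=0$ survives. These shapes are trees with all $m_e=1$. They are counted by the Catalan number, and exactly one has $r=1$. For an unbalanced cut this one contributes $1$ and the others vanish.

For a balanced cut each tree contributes $1$. When $L=2$ this uses $Nh_0\to\infty$: under the tree weights, differences of phases have density $O(1/h_0)$, so the CUE correlations disappear. The limits are thus $\delta_1$ and the Marchenko–Pastur law.

In all these cases, convergence of moments gives weak convergence and convergence of $\int x\ln x$. This proves (iii).

*Step 5: the case $\Gamma^2/N_A\to0$.* Here $R=n_0\sim\Gamma^2$ and $h_0\to0$. By Eq. (23), only the shape with one edge survives. Therefore

$$n_0^{q-1}\mathbb E\mu_q=q!\,h_0^{q-1}\!\int\!\mathcal P_\chi^q+o(1)\to q!\binom{2q-2}{q-1}.$$

The limit is the moment of order $q-1$ of $4E\cos^2\varphi$, where $E$ has density $xe^{-x}$ and $\varphi$ is an independent uniform angle. These moments determine the law. The probability measures $\tilde\nu_j=\sum_i\lambda_{ji}\delta_{n_0\lambda_{ji}}$ therefore converge to it.

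We have $S_j=\ln n_0-\int\ln x\,d\tilde\nu_j$ and $\mathbb E\ln(4E\cos^2\varphi)=1-\gamma_{\rm E}$. The moments control large $x$, so it remains to control the logarithm near zero.

With very high probability, $\operatorname{tr}\sigma(\phi)\le2$ for all $\phi$. Every arc of length $h_0$ then contains at most $Cn_0$ eigenphases of $F$. For $\theta$ in an $h_0$-net and integers $1\le l\le M$, let $O$ project onto the eigenphases of $F$ at distance more than $lh_0$ from $\theta$. If $|\phi_j-\theta|\le h_0$, summing over arcs gives $\operatorname{tr}O\sigma(\phi_j)\le C/l$. By Eq. (5),
$$\|O\psi_j\|^2\le C/l+n_0^{-1/5}.$$

The vector $(1-O)\psi_j$ is a combination of at most $Cln_0$ product states. By the Eckart–Young theorem, all but the largest $Cln_0$ Schmidt eigenvalues sum to at most $\|O\psi_j\|^2$. Taking $l=\lfloor x^{-1/2}\rfloor$ gives

$$\tilde\nu_j[0,x]\le C\sqrt x+n_0^{-1/5},\qquad M^{-2}\le x\le1.$$

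For smaller $x$ we use $\tilde\nu_j[0,x]\le Mx$. Hence
$$\int_0^{x_0}\tilde\nu_j[0,x]\,\frac{dx}x\le C\sqrt{x_0}+o(1),$$
uniformly in $j$. This proves (ii) and completes the proof of Theorem 2. ∎

***Summary and outlook.***— For Gaussian phases and $\Gamma\ge N^\delta$, the Breit–Wigner random wave gives the limiting Schmidt spectrum of every eigenstate of the extended RMTE. The entropy grows as $\ln\Gamma^2$ and saturates in a separate transition at $\Gamma^2\asymp N_A$. The shape of that transition depends on the level statistics of the two sides.

Our proof does not cover $\Gamma=N^{o(1)}$, where the envelope contains too few levels for the estimates above. It also uses Gaussian phases to generate the flow. We expect the same limits for other phase distributions with enough moments, but have not proved them. Propositions 5 and 6 use the uncoupled system only through the bounds of Lemma 4, so deterministic subsystems that satisfy these bounds are a natural next case. Spatially local interactions and the limit $L\to\infty$ remain outside the scope of this work.
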